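\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dT}[1]{\langle #1\rangle}

\title{Optimal functional dependence near the natural innovations\\ of a chaotic autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doukhan and Truquet showed that the natural innovations of a uniformly ergodic autoregression may fail to give summable functional dependence coefficients, although other innovations give geometric decay. We determine how well one can do with innovations that stay close to the natural ones. The regression function is analytic and periodic with nondegenerate critical points, the noise has a regular density (Gaussian, for instance), and the Lyapunov exponent is positive. Among all causal Bernoulli shift representations whose current input determines the natural innovation up to a small error $\eta$ in $L^p$, the smallest sum of functional dependence coefficients has exact order $\eta^{-p\gamma/(p+\gamma)}$. Here $\gamma\in(0,1)$ is the order at which the negative moments of the derivative of the iterated maps stop decaying. The lower bound depends on causality: if a representation may anticipate $O(\log(1/\eta))$ inputs, the sum can be made $O(\log(1/\eta))$.
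\end{abstract}

\noindent
{\sl 2020 Mathematics Subject Classification:} Primary 60J05; secondary 37H15, 60G10, 62M10.\\
{\sl Keywords and Phrases:} Functional dependence, Bernoulli shift representation, moment Lyapunov exponent, perturbed synchronous coupling, coupling from the past.

\section{Introduction}

Many limit theorems for nonlinear time series are stated in terms of the functional dependence measure of Wu \cite{Wu}. One writes the process as a causal Bernoulli shift
\begin{equation}\label{BS}
X_t=H(\xi_t,\xi_{t-1},\ldots),
\end{equation}
with i.i.d.\ inputs $\xi_t$. If $(X_t^*)$ is obtained by replacing $\xi_0$ with an independent copy $\xi_0'$, the coefficients are
\[
\delta_q(n)=\|X_n-X_n^*\|_q,\qquad 1\le q<\infty .
\]
Their sum enters moment inequalities as a constant, so its size matters as well as its finiteness.

For an autoregression
\begin{equation}\label{ar}
X_t=r(X_{t-1})+\varepsilon_t,
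\end{equation}
the obvious inputs are the natural innovations $\varepsilon_t$, and they work well under contraction \cite{WS}. Doukhan and Truquet \cite{DT} proved two complementary facts for bounded $r$. If the Lyapunov exponent is positive, then under regularity conditions the choice $\xi_t=\varepsilon_t$ cannot give summable coefficients (their Theorem 3.1). On the other hand, the Doeblin decomposition supplies different inputs with geometrically decaying coefficients (their Section 4). The second representation gives up the identification of the input at time $t$ with the shock at time $t$. One may hope to keep this identification approximately, together with a short memory.

The purpose of this note is to find exactly how far this is possible. Let $\Theta_{p,q}(\eta)$ be the infimum of $\sum_{n\ge1}\delta_q(n)$ over all representations \eqref{BS} in which $\varepsilon_t$ lies within $\eta$, in $L^p$, of a function of $\xi_t$ having the law of the noise. Suppose that $r$ is analytic and periodic with nondegenerate critical points, that the noise density is regular, and that the Lyapunov exponent is positive. These are assumptions (A1)--(A3) below, and they cover the Gaussian sine model of \cite{DT} in its chaotic range. We prove that, as $\eta\downarrow0$,
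\begin{equation}\label{main}
\Theta_{p,q}(\eta)\asymp\eta^{-p\gamma/(p+\gamma)}\quad(1\le p<\infty),\qquad
\Theta_{\infty,q}(\eta)\asymp\eta^{-\gamma},
\end{equation}
where $\gamma$ is the unique number in $(0,1)$ such that
\[
\lim_{n\to\infty}\frac1n\log\E\prod_{t=1}^n|r'(X_t)|^{-\gamma}=0 .
\]
The lower bound allows arbitrary inputs and an arbitrary function $H$. The upper bound comes from a representation that reproduces the law of the process exactly. For $p=2$, the exponent in \eqref{main} is always below $2/3$, whereas Doeblin regenerations can only be afforded once in about $\eta^{-2}$ steps.

The exponent $\gamma$ is familiar for two trajectories driven by exactly the same noise. Baxendale and Stroock \cite{BS} used the moment Lyapunov function to build sub- and supermartingales near the diagonal for stochastic flows, and we borrow this idea. The closest work in discrete time is that of Goverse, Homburg and Lamb \cite{GHL}, on circle endomorphisms without critical points. When $\gamma<1/2$, they show that the off-diagonal stationary two-point measures give mass of order $s^\gamma$ to the $s$-neighborhood of the diagonal. Their restriction comes from distant points being mapped close together. We have to allow critical points, every $\gamma<1$, and perturbations chosen with knowledge of the whole past. In the physics literature, power laws for the separation of trajectories and coalescence caused by roundoff were studied in \cite{Pik,LCO}. We know of no earlier result that optimizes over representations as in \eqref{main}.

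The paper is organized as follows. Section~\ref{s2} gives the assumptions and examines the Doeblin construction. Section~\ref{s3} proves the lower bound, Theorem~\ref{lower}. Section~\ref{s4} constructs a representation that attains it, evaluates $\gamma$ for the sine model, and shows that a logarithmic amount of anticipation removes the polynomial cost. We end with some open problems.

\section{Representations close to the natural innovations}\label{s2}

We make the following assumptions on \eqref{ar} throughout.
\begin{itemize}
\item[(A1)] The function $r$ is real analytic, has smallest period $T>0$, and $r'$ and $r''$ have no common zero.
\item[(A2)] The noise has a positive continuous density $f$, and $\bar f(x)=\sum_{k\in\Z}f(x+kT)$ is finite and Lipschitz.
\item[(A3)] The stationary chain satisfies $\lambda=\E\log|r'(X_0)|>0$.
\end{itemize}
Under (A1) and (A2), the chain is uniformly ergodic and $\bar f$ is bounded above and away from zero.

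A \emph{causal representation} consists of i.i.d.\ inputs $\xi_t$ in any measurable space, a measurable $H$ such that \eqref{BS} has the law of the stationary chain, and variables $e_t=e(\xi_t)$ with density $f$. We call $e_t$ the \emph{proxy} of the natural innovation $\varepsilon_t=X_t-r(X_{t-1})$. Thus
\[
\Theta_{p,q}(\eta)=\inf\Big\{\sum_{n\ge1}\delta_q(n):\ \|\varepsilon_0-e_0\|_p\le\eta\Big\},\qquad 1\le p\le\infty,\quad 1\le q<\infty,
\]
the infimum being over all causal representations.

\begin{remark}
The constraint can be stated without a proxy. In any representation \eqref{BS} we have $\varepsilon_t=G(\xi_t,\xi_{t-1},\ldots)$ for some $G$. Let $\eta_p$ be the $L^p$ norm of the change in $\varepsilon_0$ when $\xi_{-1},\xi_{-2},\ldots$ are all resampled. Every proxy satisfies $\eta_p\le2\|\varepsilon_0-e_0\|_p$. Conversely, append to each $\xi_t$ an independent sequence $\zeta_t$ of copies of $\xi_0$ and put $e_t=G(\xi_t,\zeta_t)$. This leaves $\delta_q(n)$ unchanged and gives $\|\varepsilon_0-e_0\|_p=\eta_p$. Hence \eqref{main} also holds under the constraint $\eta_p\le\eta$.
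\end{remark}

\begin{remark}\label{doeblin}
In a Doeblin representation, $X_0$ is a function of $\xi_0$ on an event of probability $\alpha$ determined by $\xi_0$. On that event, $\varepsilon_0-e_0$ is a function of $\xi_0$ minus the independent variable $r(X_{-1})$. For $p<\infty$ it follows that
\[
\|\varepsilon_0-e_0\|_p^p\ge\alpha\inf_{v\in\R}\E|r(X_0)-v|^p .
\]
An error at most $\eta$ therefore forces the mean regeneration time $1/\alpha$ to be at least of order $\eta^{-p}$.
\end{remark}

We write $K=r(\R)$, $L=\max(2,\|r'\|_\infty,\|r''\|_\infty)$ and $\dT{x}=\operatorname{dist}(x,T\Z)$, so that $|r(x)-r(x')|\le L\dT{x-x'}$. It is convenient to follow $r(X_t)$ instead of $X_t$. The corresponding random maps are
\[
g_t(y)=r(y+e_t),\qquad g_j^t=g_t\circ\cdots\circ g_j,
\]
an empty composition being the identity. The Lebesgue measure of a set $S$ is $|S|$. Positive constants $c,C$ may change from line to line. They depend on $r$, $f$ and fixed exponents or thresholds, but not on the representation, the time or the perturbation size $s$.

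\section{Smooth models and perturbed couplings}\label{s3}

\subsection{Negative moments and Lyapunov exponents}

Let $Q(x,d)=\int_0^1r'(x+vd)\,dv$, so that $r(x+d)-r(x)=d\,Q(x,d)$. By (A1), a period is covered by finitely many intervals such that, on a neighborhood of each, $r'$ or $r''$ stays away from zero. For small $d$, the same is true of $Q$ or $\partial_xQ$ on these intervals. As $\bar f$ is bounded, there is $d_0\in(0,T/(2L)]$ such that
\begin{equation}\label{small}
\P\big(|Q(y+e_1,d)|\le u\big)\le Cu,\qquad y\in\R,\quad |d|\le d_0,\quad u>0 .
\end{equation}
For $0\le\theta<1$, define
\[
P_\theta h(y)=\E\big[|g_1'(y)|^{-\theta}h(g_1(y))\big]=\int_0^T|r'(x)|^{-\theta}h(r(x))\bar f(x-y)\,dx .
\]

\begin{lemma}\label{spec}
There are $\rho(\theta)>0$ and a positive, periodic, Lipschitz function $h_\theta$ with $P_\theta h_\theta=\rho(\theta)h_\theta$. There is a unique $\gamma\in(0,1)$ with $\rho(\gamma)=1$. Moreover, $\rho<1$ on $(0,\gamma)$ and $\rho>1$ on $(\gamma,1)$.
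\end{lemma}

\begin{proof}
The operator $P_\theta$ maps the unit ball of $C(K)$ to a bounded set of uniformly Lipschitz functions, so it is compact. It maps every nonzero nonnegative function to a strictly positive one. By the Krein--Rutman theorem, it has a strictly positive eigenfunction, which the integral formula extends to $\R$.

Put $S_n=\log|(g_1^n)'(y)|$. Since $h_\theta$ is bounded above and below, $\E\exp(-\theta S_n)\asymp\rho(\theta)^n$ uniformly in $n$ and $y$. Hence $\log\rho$ is convex, and $\rho(0)=1$. Since $r'$ has a zero,
\[
\rho(\theta)\ge\min\bar f\int_0^T|r'(x)|^{-\theta}dx\longrightarrow\infty\qquad(\theta\uparrow1).
\]
The function $y\mapsto\E\log|g_1'(y)|$ is bounded by \eqref{small}, so uniform ergodicity gives $\E S_n=n\lambda+O(1)$ uniformly in $y$. Fix $n$ with $\inf_y\E S_n\ge1$. By \eqref{small}, $\sup_y\E\exp(|S_n|/2)<\infty$, and Taylor's formula gives
\[
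\rho(\theta)^n\le\sup_y\E\exp(-\theta S_n)\le1-\theta+C\theta^2<1
\]
for small $\theta>0$. Convexity yields the remaining assertions.
\end{proof}

Fix $\kappa\in(0,\gamma)$ with $\gamma+3\kappa<1$. Normalize the eigenfunctions so that $h_\gamma\ge1$, $T^\kappa h_{\gamma-\kappa}\le1/2$ and $h_{\gamma+\kappa}\le1/2$.

The next lemma serves for both bounds in \eqref{main}. Let $(\G_t)$ be a filtration such that $e_t$ is $\G_t$-measurable and independent of $\G_{t-1}$. Let $s\ge0$, and let $(Y_t,R_t)$ be adapted, with $R_t>0$ and $s\le R_t\le T$. In our applications, $Y_t$ is a position and $R_t$ measures the distance to another trajectory. Set
\[
z_t=s/R_t,\qquad \chi_t=R_t/R_{t-1},\qquad A_t=|r'(Y_{t-1}+e_t)|,
\]
\[
V_t=R_t^{-(\gamma-\kappa)}h_{\gamma-\kappa}(Y_t),\qquad
W_t^\pm=z_t^\gamma\big\{h_\gamma(Y_t)\pm R_t^\kappa h_{\gamma-\kappa}(Y_t)\mp z_t^\kappa h_{\gamma+\kappa}(Y_t)\big\}.
\]
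With $C_0=\max h_\gamma+1/2$, the normalization gives
\begin{equation}\label{comp}
\tfrac12z_t^\gamma\le W_t^\pm\le C_0z_t^\gamma\le C_0 .
\end{equation}

\begin{lemma}\label{drift}
Given $C_1$, there is $\rho_0<1$ such that the following holds for all sufficiently small $b>0$, uniformly in $s$. Suppose that, on an event of $\G_{t-1}$ contained in $\{s/b\le R_{t-1}\le b\}$,
\begin{equation}\label{cond}
|Y_t-g_t(Y_{t-1})|\le s,\qquad |\chi_t-A_t|\le C_1(R_{t-1}+z_{t-1}),\qquad \P(\chi_t\le u\mid\G_{t-1})\le C_1u
\end{equation}
for all $u>0$. Then, on this event,
\[
\E[W_t^+\mid\G_{t-1}]\le W_{t-1}^+,\qquad \E[W_t^-\mid\G_{t-1}]\ge W_{t-1}^-,\qquad \E[V_t\mid\G_{t-1}]\le\rho_0V_{t-1}.
\]
\end{lemma}

\begin{proof}
Write $y,R,z$ for the values at time $t-1$, and let $\theta\in\{\gamma-\kappa,\gamma,\gamma+\kappa\}$. For $0<u\le v$,
\[
u^{-\theta}-v^{-\theta}\le u^{-\theta}\min\{1,(v-u)/u\}\le u^{-\theta-2\kappa}(v-u)^{2\kappa}.
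\]
Since $\theta+2\kappa<1$, the variables $\chi_t^{-\theta-2\kappa}$ and $A_t^{-\theta-2\kappa}$ have bounded conditional means, by \eqref{cond} and \eqref{small}. As $h_\theta$ is Lipschitz and $s=zR$, we obtain
\[
\E[R_t^{-\theta}h_\theta(Y_t)\mid\G_{t-1}]=R^{-\theta}\big\{\rho(\theta)h_\theta(y)+O(R^{2\kappa}+z^{2\kappa})\big\}.
\]
Here $R,z\le b$. Taking $\theta=\gamma-\kappa$ proves the last inequality. The conditional mean of $W_t^\pm-W_{t-1}^\pm$ is
\[
\mp z^\gamma\big\{(1-\rho(\gamma-\kappa))R^\kappa h_{\gamma-\kappa}(y)+(\rho(\gamma+\kappa)-1)z^\kappa h_{\gamma+\kappa}(y)+O(R^{2\kappa}+z^{2\kappa})\big\}.
\]
By Lemma~\ref{spec}, the expression in braces is positive when $b$ is small.
\end{proof}

\subsection{Returns to the diagonal}

Two distant trajectories can also be brought together in one step. For some initial distances, the probability of landing within $s$ modulo $T$ can be of order $\sqrt s$ or more, which exceeds $s^\gamma$ when $\gamma>1/2$. We show that a bounded number of earlier innovations averages out this effect.

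For $v\in[0,T]$ and $0<u\le1$, let
\[
E(d)=\{x\in[0,T]:\dT{r(x+d)-r(x)-v}\le u\}.
\]
We need three facts, all uniform in $u$ and $v$. First, for every $\theta<1$,
\begin{equation}\label{area}
\int_0^T|E(d)|\,\mathrm{d}d\le Cu^\theta .
\end{equation}
Indeed, let $U,U'$ be independent and uniform on $[0,T]$. Since $r$ has finitely many monotone branches per period, the density $\varphi$ of $r(U)$ satisfies $\int\varphi^l\le C\int_0^T|r'|^{1-l}<\infty$ for $1<l<2$. By Young's inequality, the bounded variable $r(U')-r(U)$ has a density in $L^l$ for every finite $l$. H\"older's inequality gives \eqref{area}.

Second, there is an integer $N$ such that
\begin{equation}\label{section}
|E(d)|\le C\big(u/\dT d\big)^{1/N},\qquad \dT d>0 .
\end{equation}
For $|d|\le T/2$, the analytic function $Q(\cdot,d)$ has mean zero and does not vanish identically, because $T$ is the smallest period. By compactness, $\max_{1\le j\le N}|\partial_x^jQ(x,d)|\ge c$ for some $N$, all $x$ and all such $d$. Now apply, on finitely many intervals, the sublevel set estimate \cite{CCW}: if $|\psi^{(j)}|\ge c$ on an interval, then $\{|\psi|\le w\}$ has measure at most $C_j(w/c)^{1/j}$ there.

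Third, put $G_l=\{d\in[0,T]:E(d)\text{ contains an interval of length }l\}$. There is $N_1$ such that all the sets $E(d)$ and $G_l$ have at most $N_1$ connected components. This follows from the o-minimality of the real field with restricted analytic functions \cite{vdD,vdDM}: a family of subsets of $\R$, defined by one first-order formula from polynomials and analytic functions restricted to compact intervals, has a bounded number of components.

For $0\le\beta<1$, call a subprobability measure $\nu$ on $\R/T\Z$ \emph{$\beta$-regular} if $\nu\{d:\dT{d-v}\le u\}\le Cu^\beta$ for all $v$ and $u>0$.

\begin{lemma}\label{returns}
Let $(Z_0,Z_0')$ be independent of $(e_t)_{t\ge1}$ and put $D_t=g_1^t(Z_0')-g_1^t(Z_0)$. For each $\theta\in(0,1)$ there is an integer $k$ such that, for every $b>0$, the bound
\[
\P\big(\dT{D_{t-1}}\ge b,\ \dT{D_t}\le u\big)\le Cu^\theta,\qquad u>0,
\]
holds at $t=k$, with $C$ independent of the initial law. If the law of $D_0$ is $\theta$-regular, the bound holds for all $1\le t\le k$, with $C$ depending on the regularity constant.
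\end{lemma}

\begin{proof}
Let $\nu$ be $\beta$-regular, let $b'>0$ and let $\theta'<1$. If $|E(d)|>N_1l$, then $d\in G_l$. By \eqref{area}, $|G_l|\le Cu^{\theta'}/l$. Since $G_l$ has at most $N_1$ components, $\nu(G_l)\le C(u^{\theta'}/l)^\beta$. Using \eqref{section},
\[
\int_{\dT d\ge b'}|E(d)|\,\nu(\mathrm{d}d)\le N_1\int_0^{Cu^{1/N}}\nu(G_l)\,dl\le Cu^{\theta'\beta+(1-\beta)/N}.
\]
For $\theta'$ close to $1$, this is at most $Cu^{\beta'}$, where $\beta'=\beta+(1-\beta)/(2N)$.

Let $\nu_j$ be the law of $D_j$ modulo $T$, restricted to the event $\{\dT{D_i}\ge b'\text{ for all }i<j\}$. We have $D_{j+1}=r(x+D_j)-r(x)$ with $x=g_1^j(Z_0)+e_{j+1}$. Given the past, $x$ modulo $T$ has density at most $\max\bar f$. Thus $\nu_{j+1}$ is $\beta'$-regular whenever $\nu_j$ is $\beta$-regular.

Every law is $0$-regular, and the iterates of $\beta\mapsto\beta'$ increase to $1$. Choose $k$ so that the $k$th iterate of $0$ exceeds $\theta$. This choice does not depend on $b'$. For $t\le k$, the inequality $\dT{D_{t-1}}\ge b$ implies $\dT{D_i}\ge bL^{-k}$ for all $i<t$. Taking $b'=bL^{-k}$ proves both assertions.
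\end{proof}

\subsection{A lower bound for all causal representations}

We first consider two trajectories subject to arbitrary adapted perturbations of size $s$.

\begin{proposition}\label{pert}
Let $y,e_0,e_0'$ be independent and $\G_0$-measurable, with $e_0,e_0'$ of density $f$. Let $s>0$, and let $(Y_t,Y_t^*)_{t\ge0}$ be adapted and satisfy
\[
|Y_0-r(y+e_0)|\le s,\qquad |Y_0^*-r(y+e_0')|\le s,
\]
\[
|Y_t-g_t(Y_{t-1})|\le s,\qquad |Y_t^*-g_t(Y_{t-1}^*)|\le s,\qquad t\ge1 .
\]
There are $c_0,C>0$, depending only on $r$ and $f$, such that
\[
\P\big(\dT{Y_n-Y_n^*}\le c_0\big)\le\tfrac14+Cns^\gamma,\qquad n\ge1 .
\]
\end{proposition}

\begin{proof}
By enlarging $C$, we may assume that $s$ is small. Set $R_t=\dT{Y_t-Y_t^*}+4s$. Suppose that $R_{t-1}\le d_0$, and let $d$ be the representative of $Y_{t-1}^*-Y_{t-1}$ modulo $T$ of least modulus. With $Q=Q(Y_{t-1}+e_t,d)$,
\[
R_{t-1}=|d|+4s,\qquad |Qd|+2s\le R_t\le|Qd|+6s .
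\]
Therefore $\chi_t\ge\min(|Q|,1/2)$ and $\big|\chi_t-|Q|\big|\le(6+4L)z_{t-1}$. Also $\big||Q|-A_t\big|\le LR_{t-1}$. Together with \eqref{small}, this verifies \eqref{cond}. Fix $b\le d_0$ as in Lemma~\ref{drift}.

We claim that
\begin{equation}\label{source}
\E R_0^{-\gamma}\le C,\qquad \E\big[R_t^{-\gamma};R_{t-1}>b\big]\le C,\quad t\ge1 .
\end{equation}
Put $\theta=\gamma+\kappa$. By \eqref{area}, the law of $D_0=r(y+e_0')-r(y+e_0)$ is $\theta$-regular. Since $R_0\ge\dT{D_0}$, the first bound follows. For the second, take $k$ from Lemma~\ref{returns}. If $t>k$, run the unperturbed maps from $(Y_{t-k},Y_{t-k}^*)$ at time $t-k$. If $t\le k$, run them from $(r(y+e_0),r(y+e_0'))$ at time $0$. Up to time $t$, each perturbed trajectory stays within $L^{k+1}s$ of its unperturbed version. For small $s$, Lemma~\ref{returns} with $b/2$ in place of $b$ gives
\[
\P(R_{t-1}>b,\ R_t\le u)\le C(u+s)^\theta .
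\]
The left side vanishes for $u<4s$, so it is at most $Cu^\theta$ for all $u$. As $\theta>\gamma$, this proves \eqref{source}.

Let $\tau=\inf\{t\ge0:R_t<s/b\}$. By Lemma~\ref{drift}, \eqref{comp} and \eqref{source},
\[
\tfrac12b^\gamma\,\P(\tau\le n)\le\E W^+_{n\wedge\tau}\le\E W_0^++\sum_{t=1}^n\E[W_t^+;R_{t-1}>b]\le Cns^\gamma .
\]
The same results give $\E V_0\le C$ and
\[
\E[V_t;\tau\ge t]\le\rho_0\,\E[V_{t-1};\tau\ge t-1]+C .
\]
Hence $\E[V_n;\tau\ge n]\le C$ for all $n$. By Markov's inequality,
\[
\P\big(\dT{Y_n-Y_n^*}\le c_0\big)\le C(c_0+4s)^{\gamma-\kappa}+Cns^\gamma .
\]
The first term is at most $1/4$ when $c_0$ and $s$ are small.
\end{proof}

\begin{theorem}\label{lower}
Assume (A1)--(A3). There is $c>0$ such that, for every causal representation and every $s>0$,
\[
\P\big(|X_n-X_n^*|\ge c\big)\ge\frac12\qquad\text{whenever}\qquad 1\le n\le\frac{c}{s^\gamma+\P(|\varepsilon_0-e_0|>s)} .
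\]
In particular, $\delta_q(n)\ge c/2$ for these $n$ and all $q\ge1$.
\end{theorem}

\begin{proof}
Let $\G_t=\sigma(\xi_0',\xi_j:j\le t)$ for $t\ge0$. By causality, $y=r(X_{-1})=r(X_{-1}^*)$ is independent of $e_0$ and $e_0'=e(\xi_0')$. We have
\[
r(X_t)=g_t(r(X_{t-1}))+w_t,\qquad |w_t|\le L|\varepsilon_t-e_t|,
\]
where $w_t$ is adapted. Define $Y_{-1}=y$ and $Y_t=g_t(Y_{t-1})+w_t\mathbf 1_{\{|w_t|\le Ls\}}$ for $t\ge0$. Define $Y_t^*$ in the same way from the modified inputs. Proposition~\ref{pert} applies with $Ls$ in place of $s$.

Put $\alpha=\P(|\varepsilon_0-e_0|>s)$. Outside an event of probability at most $2(n+1)\alpha$, we have $Y_n=r(X_n)$ and $Y_n^*=r(X_n^*)$. Consequently
\[
\P\big(|X_n-X_n^*|\le c_0/L\big)\le\tfrac14+Cn(s^\gamma+\alpha),
\]
which proves the theorem.
\end{proof}

\section{Bernoulli representations attaining the bound}\label{s4}

\subsection{A causal construction}

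We use a small-scale version of Wilson's multishift coupler \cite{Wil}. Divide $\R$ into cells $[ks,(k+1)s)$, and let $f_s(x)$ be the infimum of $f$ on the cell of $x$. By continuity and Fatou's lemma, $\int f_s\ge1/2$ for small $s$. Let $\xi_t=(e_t,U_t)$, with $U_t$ uniform on $[0,1]$ and independent of $e_t$, and put
\[
B_t=\mathbf 1_{\{U_tf(e_t)\le f_s(e_t)\}} .
\]
Then $\P(B_t=1)\ge1/2$. Given $B_t=1$ and the cell of $e_t$, the variable $e_t$ is uniform on that cell.

If $B_t=0$, set $\Psi_t(y)=e_t$. If $B_t=1$, let $\Psi_t(y)$ be the point in the cell of $e_t$ that is congruent to $e_t-y$ modulo $s$. Rotating a cell preserves its uniform law. Thus $\Psi_t(y)$ has density $f$ for each fixed $y$, and $|\Psi_t(y)-e_t|\le s$. Moreover,
\begin{equation}\label{merge}
\P\big(y+\Psi_t(y)=y'+\Psi_t(y')\big)\ge\tfrac14\qquad\text{if }|y-y'|\le s/2 .
\end{equation}
Indeed, given $B_t=1$ and the cell $J$ of $e_t$, the point $y+\Psi_t(y)$ is uniform on $y+J$. With probability at least $1/2$ it lies in $y'+J$, and it is then the unique point of $e_t+s\Z$ in that interval.

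To keep the $L^p$ error small, we use $\Psi_t$ only when the recent proxies have contracted a fixed interval to a length of order $s$.

\begin{theorem}\label{upper}
Assume (A1)--(A3). For all sufficiently small $s>0$, there is a causal representation such that
\[
|\varepsilon_0-e_0|\le s\ \text{ a.s.},\qquad \P(\varepsilon_0\ne e_0)\le Cs^\gamma,\qquad
\P(X_n\ne X_n^*)\le C\exp(-cs^\gamma n),\quad n\ge1 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: detecting contraction.} Let $0<b_0<b$ be constants chosen below. The \emph{trial} started at time $0$ is the process defined by $Z_0=r(0)$, $R_0=b_0$ and
\[
Z_t=g_t(Z_{t-1}),\qquad R_t=A_tR_{t-1}+LR_{t-1}^2+s,\qquad A_t=|r'(Z_{t-1}+e_t)| .
\]
Its duration $\tau$ is the first exit time of $R_t$ from $[s/b,b]$. The trial \emph{succeeds} if $R_\tau<s/b$.

Here $\chi_t=A_t+LR_{t-1}+z_{t-1}$, so $(Z_t,R_t)$ satisfies \eqref{cond}. Fix $b$ small enough for Lemma~\ref{drift} to apply up to time $\tau$. Then $\E[V_n;\tau>n]\le\rho_0^nV_0$, and so
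\begin{equation}\label{tail}
\P(\tau>n)\le C\rho_0^n
\end{equation}
uniformly in $s$. Let $\pi_s$ be the probability of success. Optional stopping for the bounded processes $W^\pm$, with \eqref{comp}, gives
\[
\tfrac12b^\gamma\pi_s\le C_0(s/b_0)^\gamma,\qquad \tfrac12(s/b_0)^\gamma\le C_0\pi_s+C_0(s/b)^\gamma .
\]
Fix $b_0$ so that $C_0(b_0/b)^\gamma\le1/4$. Then $\pi_s\asymp s^\gamma$.

The trial controls all nearby perturbed trajectories. Suppose that $s\le b_0/2$, $|Y_0-r(0)|\le b_0/2$ and $Y_t=r(Y_{t-1}+e_t+u_t)$ with $|u_t|\le s$. Taylor's formula and induction give
\begin{equation}\label{tube}
|Y_t-Z_t|\le R_t-s,\qquad t\ge0 .
\end{equation}

\emph{Step 2: the recursion.} Start a trial at every $j\in\Z$, driven by $e_{j+1},e_{j+2},\ldots$. Set $I_t=1$ if some trial ends with a success at time $t-2$, and $I_t=0$ otherwise. The sequence $(I_t)$ is stationary, and $I_t$ depends only on proxies before time $t$. A union bound gives
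\[
\P(I_t=1)\le\sum_{k\ge1}\P(\tau=k,\ \text{success})=\pi_s .
\]
Consider the recursion
\begin{equation}\label{rec}
X_t=r(X_{t-1})+(1-I_t)e_t+I_t\Psi_t(r(X_{t-1})).
\end{equation}
For any adapted solution, $\varepsilon_t=X_t-r(X_{t-1})$ has conditional density $f$ given the past inputs. The solution is therefore a Markov chain with the transition kernel of \eqref{ar}. Also $|\varepsilon_t-e_t|\le sI_t$.

\emph{Step 3: coalescence.} Let $X,X'$ solve \eqref{rec} for $t\ge1$, with arbitrary $\G_0$-measurable initial values. Here $\G_0$ contains the past inputs and is independent of the future ones. We show that
\begin{equation}\label{coal}
\P(X_n\ne X_n')\le C\exp(-cs^\gamma n).
\end{equation}
Write $Y_t=r(X_t)$ and $Y_t'=r(X_t')$. The function $x\mapsto r(x+Y_0'-Y_0)-r(x)$ has mean zero, so it has a zero $x_0$. For a small constant $b_1$, the event
\[
\dT{Y_0+e_1-x_0}\le b_1,\qquad \dT{Y_1+e_2}\le b_1
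\]
has conditional probability at least $(2b_1\min\bar f)^2$. On it, $|Y_1-Y_1'|\le2L(b_1+s)$. Both $Y_2$ and $Y_2'$ then lie within $L(1+2L)(b_1+s)\le b_0/2$ of $r(0)$.

Next, the trial started at time $2$ succeeds with conditional probability $\pi_s$. Let $t$ be its final time. With conditional probability at least $c$, its next factor satisfies $A_{t+1}\le b/8$, because $r'$ has a zero. For small $s$, these events imply
\[
R_{t+1}-s\le\frac sb\Big(\frac b8+\frac{Ls}b\Big)\le\frac s4 .
\]
By \eqref{tube}, $|Y_{t+1}-Y_{t+1}'|\le s/2$. Since $I_{t+2}=1$, inequality \eqref{merge} gives $X_{t+2}=X_{t+2}'$ with conditional probability at least $1/4$. The solutions agree from then on.

Call two steps, one trial and two further steps a \emph{round}, whatever their outcome. Each of the consecutive rounds produces coalescence with conditional probability at least $cs^\gamma$. Their lengths are i.i.d.\ and, by \eqref{tail}, have an exponential moment bounded uniformly in $s$. Hence, for every $k$,
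\[
\P(X_n\ne X_n')\le(1-cs^\gamma)^k+C^k\exp(-cn).
\]
Taking $k=\lfloor c'n\rfloor$ with $c'$ small proves \eqref{coal}.

\emph{Step 4: the representation.} We couple from the past, as in \cite{PW}. Let $X^{(j)}$ solve \eqref{rec} with $X^{(j)}_{-j}=0$. By \eqref{coal} and the Borel--Cantelli lemma, $X_t^{(j)}$ is almost surely constant for large $j$. The limit $X_t$ has the form \eqref{BS} and solves \eqref{rec}. By Step 2, it is the stationary chain and satisfies the first two assertions.

Replacing $\xi_0$ affects only the trials started at times $j<0$. By \eqref{tail} and a union bound, the indicators $I_t$ and $I_t^*$ agree for all $t>\lceil n/2\rceil$, except with probability at most $C\exp(-cn)$. Apply \eqref{coal} to the solutions of \eqref{rec} started from $X_{\lceil n/2\rceil}$ and $X^*_{\lceil n/2\rceil}$. This gives the last assertion.
\end{proof}

\begin{corollary}\label{sharp}
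Assume (A1)--(A3), and let $1\le q<\infty$. Then \eqref{main} holds as $\eta\downarrow0$. If the constraint is instead $\P(\varepsilon_0\ne e_0)\le\alpha$, the infimum of $\sum_{n\ge1}\delta_q(n)$ over causal representations has exact order $1/\alpha$ as $\alpha\downarrow0$.
\end{corollary}

\begin{proof}
Let $p<\infty$ and $s=\eta^{p/(p+\gamma)}$. If $\|\varepsilon_0-e_0\|_p\le\eta$, then $\P(|\varepsilon_0-e_0|>s)\le(\eta/s)^p=s^\gamma$. Theorem~\ref{lower} gives $\sum_{n\ge1}\delta_q(n)\ge cs^{-\gamma}$. For the other two constraints, take $s=\eta$ and $s=\alpha^{1/\gamma}$ respectively.

In Theorem~\ref{upper}, $|X_n-X_n^*|\le2\|r\|_\infty+2s$ for $n\ge1$. Hence $\sum_{n\ge1}\delta_q(n)\le Cs^{-\gamma}$. Moreover $\|\varepsilon_0-e_0\|_p\le Cs^{1+\gamma/p}$. Multiplying the above values of $s$ by a small constant gives the matching upper bounds.
\end{proof}

\begin{remark}
A memory of order $1/\alpha$, as in the Doeblin construction, is thus the best possible for changes of frequency $\alpha$. The gain is in the size of the changes, which need only be of order $\alpha^{1/\gamma}$ and cannot be of smaller order. One family of representations is optimal for all $p$ and $q$ simultaneously.
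\end{remark}

\subsection{An explicit example}

Let $r(x)=a\sin x$ with $a\ne0$, and put
\[
J(\theta)=\frac1{2\pi}\int_0^{2\pi}|\cos x|^{-\theta}dx=\frac{\Gamma((1-\theta)/2)}{\sqrt\pi\,\Gamma(1-\theta/2)} .
\]

\begin{proposition}
(i) Suppose that the noise is the sum of a standard Gaussian variable and an independent uniform variable on $[-\pi,\pi]$. Then (A1)--(A3) hold exactly when $|a|>2$, and $\gamma$ is the solution in $(0,1)$ of $|a|^\gamma=J(\gamma)$.

(ii) For standard Gaussian noise, (A1)--(A3) hold when $|a|\ge2.3$, and $1-\gamma\asymp1/|a|$ as $|a|\to\infty$.
\end{proposition}

\begin{proof}
Assumptions (A1) and (A2) hold in both cases. In (i), $\bar f=1/(2\pi)$, so that $\lambda=\log(|a|/2)$ and $\rho(\theta)=|a|^{-\theta}J(\theta)$.

For (ii), use the $L^2$ expansion $\log|\cos x|=-\log2+\sum_{k\ge1}(-1)^{k+1}k^{-1}\cos(2kx)$. Since $|\E\cos(2kX_0)|\le\exp(-2k^2)$, we get $\lambda\ge\log(|a|/2)-0.136$. This is positive for $|a|\ge2.3$. The bounds on $\bar f$ give
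\[
\rho(\theta)\asymp|a|^{-\theta}J(\theta)\asymp|a|^{-\theta}/(1-\theta),
\]
uniformly in $a$ and $\theta$. Hence $1-\gamma\asymp|a|^{-\gamma}$. For large $|a|$ we have $\rho(1/2)<1$, so $\gamma>1/2$ and $(1-\gamma)\log|a|\to0$. It follows that $|a|^\gamma\asymp|a|$.
\end{proof}

For instance, in case (i) with $a=J(1/2)^2\approx2.786$, we have $\gamma=1/2$ and $\Theta_{2,q}(\eta)\asymp\eta^{-2/5}$. The regeneration time in Remark~\ref{doeblin} is at least of order $\eta^{-2}$.

\subsection{Anticipating representations}

Say that a representation has \emph{lookahead} $m$ if \eqref{BS} is replaced by $X_t=H(\xi_{t+m},\xi_{t+m-1},\ldots)$, the proxy of $\varepsilon_t$ still being $e(\xi_t)$. A small change in $\varepsilon_t$ can now be chosen according to its later effect, as in the targeting of chaotic trajectories \cite{SOGY}.

\begin{theorem}\label{look}
Assume (A1)--(A3), and let $1\le q<\infty$.

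(i) If a representation has lookahead $m$ and $|\varepsilon_0-e_0|\le s$ a.s., then $\delta_q(n)\ge c$ for $1\le n\le c(L^ms)^{-\gamma}$.

(ii) For all sufficiently small $s$, there is a representation with lookahead $m\le C\log(1/s)$ such that $|\varepsilon_0-e_0|\le s$ a.s.\ and $\sum_{n\ne0}\delta_q(n)\le C\log(1/s)$.
\end{theorem}

\begin{proof}
For (i), put $Y_t=g_{t-m+1}^t(r(X_{t-m}))$. This depends only on the inputs up to time $t$, and
\[
|Y_t-g_t(Y_{t-1})|\le L^{m+1}s,\qquad |Y_t-r(X_t)|\le L^{m+1}s .
\]
Apply Proposition~\ref{pert} with $y=Y_{-1}$ and $L^{m+1}s$ in place of $s$. If $c$ is small and $n$ is in the stated range, then $L^{m+1}s\le c_0/4$ and $\P(|X_n-X_n^*|\ge c_0/(2L))\ge1/2$. This proves (i). We prove (ii) in three steps.

\emph{Step 1: mixing for given proxies.} As in \cite{DKK}, we deduce this from the ergodicity of the two-point chain. Let $\Pi$ be the kernel of $(y,y')\mapsto(g_1(y),g_1(y'))$ on $\{\dT{y-y'}>0\}$. This set is almost surely preserved, by \eqref{section}. Put
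\[
\mathcal V(y,y')=\big(h_{\gamma-\kappa}(y)\dT{y-y'}^{-(\gamma-\kappa)}\big)^{1/N}.
\]
Near the diagonal, Lemma~\ref{drift} with $s=0$ and Jensen's inequality give $\Pi\mathcal V\le\rho_0^{1/N}\mathcal V$. Away from it, \eqref{section} gives $\Pi\mathcal V\le C$.

On a sublevel set of $\mathcal V$, the difference $d=y'-y$ stays away from $T\Z$. The function $x\mapsto r(x+d)-r(x)$ takes both signs, so by compactness its range contains a fixed interval $[-c,c]$. It is $2L$-Lipschitz. Therefore the law of $D_1=g_1(y')-g_1(y)$ dominates a fixed multiple of Lebesgue measure on $[-c,c]$. The pair at time $2$ is $(r(x),r(x+D_1))$, where $x$ modulo $T$ has conditional density at least $\min\bar f$ given $e_1$. Thus $\Pi^2$ is minorized by a nonzero measure on each sublevel set of $\mathcal V$.

Harris' theorem \cite{HM} states that such a drift inequality and minorization imply geometric convergence to an invariant law $\mu$, in the norm weighted by $1+\mathcal V$. Applied to $\Pi^2$, it gives $\rho_1<1$ with
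\[
|\Pi^m\phi-\mu(\phi)|\le C\rho_1^m(1+\mathcal V)\qquad\text{for even }m\text{ and }|\phi|\le1 .
\]
For an interval $J$ of length $s$, let $\mu_J$ be the image of the uniform law on $J$ under $g_1^m\circ r$. Let $J'$ be another such interval, possibly equal to $J$, and let $S$ be a Borel set. Then $\E[\mu_J(S)\mu_{J'}(S)]$ is the average of $\Pi^m\mathbf 1_{S\times S}(r(x),r(x'))$ over $J\times J'$. By \eqref{area}, $\mathcal V(r(x),r(x'))$ is integrable over $[0,T]^2$. The average is therefore within $C\rho_1^ms^{-2}$ of $\mu(S\times S)$. Expanding the square gives
\begin{equation}\label{quenched}
\E\big(\mu_J(S)-\mu_{J'}(S)\big)^2\le C\rho_1^ms^{-2}.
\end{equation}

\emph{Step 2: a block that produces coalescence.} Partition $K$ into at most $C/s$ intervals $K_i$ of length at most $s/2$. Add to each input two independent uniform variables $U_t',U_t''$. Given $y=r(X_{-1})$, define a block on the times $0,\ldots,m+1$ as follows.

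If $B_0=0$, take $X_0=y+e_0$. If $B_0=1$, let $J$ be the cell of $e_0$ translated by $y$, and let $i$ be the first index with $\mu_J(K_1\cup\cdots\cup K_i)\ge U_0'$. Using the quantile transform of $U_0''$, draw $X_0$ uniformly from $J\cap(g_1^m\circ r)^{-1}(K_i)$. In both cases, continue with $\varepsilon_t=e_t$ for $1\le t\le m$, and with $\varepsilon_{m+1}=\Psi_{m+1}(r(X_m))$.

Given $B_0=1$ and $e_0,\ldots,e_m$, the point $X_0$ is uniform on $J$. Hence, for each $y$, the variables $\varepsilon_0,\ldots,\varepsilon_{m+1}$ are i.i.d.\ with density $f$. Each is within $s$ of its proxy.

Two starting values select different indices only if $U_0'$ falls between two corresponding cumulative probabilities. Given $B_0=1$, this has probability at most $C\rho_1^{m/2}s^{-2}$ by \eqref{quenched}. Choose an even $m\asymp\log(1/s)$ for which this is at most $1/2$. If the indices agree, the two values of $r(X_m)$ are within $s/2$. By \eqref{merge}, the block merges any two starting values with probability at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$.

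\emph{Step 3: placing the blocks.} Put $l=m+2$, and add to each input an independent Bernoulli marker $M_t$ with mean $1/l$. Start a block at $t$ if $M_t=1$ and $M_{t-1}=\cdots=M_{t-l+1}=0$. These blocks are disjoint. Outside them, take $\varepsilon_t=e_t$. Given the markers, a solution started between blocks has the law of the chain \eqref{ar}.

In a window of length $3l$, a block starts in the middle third with probability $(1-1/l)^{l-1}\ge1/3$. This event depends only on the markers of the window, and the block lies inside the window. Two solutions therefore remain distinct through $n$ steps with probability at most $(47/48)^{\lfloor n/(3l)\rfloor}$.

Start from $0$ at the last time $t\le-j$ such that no block contains both $t$ and $t+1$, and let $j\to\infty$. As in Theorem~\ref{upper}, the solutions are eventually constant at each time. Their limit is a representation with lookahead $m$. Replacing $\xi_0$ does not affect the blocks starting at times $t\ge l$, so
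\[
\P(X_n\ne X_n^*)\le(47/48)^{\lfloor n/(3l)\rfloor},\qquad n\ge1 .
\]
Finally, $X_n=X_n^*$ for $n<-m$, and $|X_n-X_n^*|\le2\|r\|_\infty+2s$ for $n\ne0$. Hence $\sum_{n\ne0}\delta_q(n)\le Cm$.
\end{proof}

\section{Conclusion}

For the models considered here, the negative and positive results of \cite{DT} are the two ends of a sharp trade-off. A causal representation can follow the natural innovations as closely as desired and still have geometrically decaying coefficients. Their sum must then grow as a power of the precision. The sign of the Lyapunov exponent creates this obstruction, while the negative moments of the derivative determine its size. For uniformly bounded errors, Theorem~\ref{look} shows that a lookahead of logarithmic order is necessary and sufficient to avoid polynomial growth.

Two questions remain. First, the optimal representation for finite $p$ uses past proxies to decide when to act. Taking $I_t=1$ for all $t$ in \eqref{rec} gives an iterated random map $X_t=\Phi(X_{t-1},\xi_t)$, which the same proof shows to be optimal for $p=\infty$. We do not know the best exponent within this smaller class when $p$ is finite. Second, analyticity was used to control the returns of distant trajectories to the diagonal. For a merely smooth $r$, parts of the graph may be exact translates of each other, and it would be interesting to know whether this can change the exponent in \eqref{main}.

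\end{document}
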